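\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\newcommand{\T}{\mathcal T_N}
\newcommand{\Ball}{\mathcal B_N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{How Many Landmarks Determine a Phylogenetic Tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fr\'echetFlow generates phylogenetic trees by learning the law of their Billera--Holmes--Vogtmann distances to a set of landmark trees. We ask how many landmarks are needed for these distances to determine every tree on $N$ taxa, and we obtain three very different growth rates. With freely chosen landmarks, $O(N\log^2N)$ suffice and $\Omega(N\log N)$ are necessary, although the space has dimension $N-3$. If the landmarks must be fully resolved, as they are when sampled from a density, the minimum number is $\lambda^N$ up to polynomial factors. Here $\lambda=2^{1-\alpha}=1.7087\ldots$, where $\alpha<1/2$ has binary entropy $1-\alpha$. Our near-linear design has an inverse that is H\"older continuous with exponent $1/2$, whereas any larger exponent requires $2^N$ landmarks up to polynomial factors. As an application, we remove the landmark placement term from the Wasserstein error bound for Fr\'echetFlow on tree space. We also show that with subexponentially many sampled landmarks, a perfectly fitted generator cannot reproduce a law with positive density.
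\end{abstract}

\section{Introduction}
\subsection{Setting and overview}
A point $x$ of a metric space can be turned into a vector by listing its distances to landmarks $L=(\ell_1,\ldots,\ell_k)$:
\[\phi_L(x)=\{d(x,\ell_1),\ldots,d(x,\ell_k)\}^{\mathsf T}.\]
Fr\'echetFlow \citep{zhou2026} builds a generative model on this representation. A Euclidean flow produces a law $Q$ on $\R^k$, and a reconstruction map $D$ sends vectors back to objects. For a target law $P$, Theorem~3.1 of that paper gives
\begin{equation}\label{eq:source}W_2(D_\#Q,P;d)\le e_Q(D)+\delta+2q_2(P,L).\end{equation}
Here $\delta=W_2(Q,(\phi_L)_\#P;\norm\cdot_\infty)$ is the flow error, $e_Q(D)^2=\E_Q\norm{\phi_L(D(Z))-Z}_\infty^2$ is the mean squared reconstruction residual, and $q_2(P,L)$ is the root mean squared distance to the nearest landmark.

One of the main examples is the space of phylogenetic trees of \citet{billera2001}, or BHV space. For a bounded density on $N$-taxon trees, the last term in \eqref{eq:source} decays no faster than $k^{-1/(N-3)}$. It can be dispensed with only if the landmarks determine the tree. For five taxa, \citet{zhou2026} observe that the star tree and the trees with one internal edge do so. The same design for $N$ taxa has $2^{N-1}-N$ landmarks, and each landmark adds a dimension to the flow. Their general procedure instead selects landmarks from the observations. This raises the questions of how many landmarks are really needed, and whether observed trees can serve.

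We obtain the following answers.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item We determine the minimum number of landmarks up to one logarithmic factor: it lies between constant multiples of $N\log N$ and $N\log^2N$ (Theorem~\ref{thm:free}). In particular, no fixed multiple of the dimension is enough.
\item We find the exact exponential growth rate, $1.7087\ldots$, when the landmarks are fully resolved (Theorem~\ref{thm:res}). With fewer landmarks of this kind, identification fails on an open set of trees. Generic landmarks are thus exponentially less efficient than well-chosen degenerate ones.
\item We locate a threshold for stability. The near-linear design has a H\"older inverse with exponent $1/2$ and constant $20N$. For every exponent in $(1/2,1]$, the number of landmarks needed has exponential growth rate exactly $2$ (Theorem~\ref{thm:holder}).
\item We deduce a version of \eqref{eq:source} without $q_2(P,L)$ that uses $O(N\log^2N)$ landmarks, and an obstruction for sampled landmarks (Corollary~\ref{cor:gen}).
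\end{itemize}

\subsection{Related work}
The least number of landmarks that determine every point is called the metric dimension \citep{slater1975,harary1976}. We know of no previous study of it for BHV space. In several other settings, a number of generic landmarks proportional to the dimension suffices. Examples are quotients of Euclidean space by finite orthogonal groups \citep{cahill2022} and the semialgebraic families of invariants of \citet{dym2022}. Our lower bounds show that tree space admits no such theorem, for generic landmarks or for any others.

Geodesics in BHV space were characterized by \citet{owen2011}, and Lemma~\ref{lem:formula} below is a variational form of their description. The distance to a tree with one edge appears in \citet[Remark~2.7]{lammers2024}, who use it to detect edges of Fr\'echet means. Combined with the uniqueness theorem for tree metrics \citep{buneman1971}, it shows that $\binom N2+1$ landmarks suffice; see Section~\ref{sec:dist}. This is the best bound that we can read off from earlier results.

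Our near-linear design is related to the recovery of trees from subtree weights \citep{pachter2004} and to clustering with non-adaptive subset queries \citep{black2024}. From the latter work we borrow the device of comparing the answers for a set with and without one extra element. Its randomized designs recover each fixed partition with high probability, whereas we need a single design for all weighted trees. Random subsets at geometrically spaced densities go back to \citet{bourgain1985}. We also use the universal set families of \citet{kleitman1973}, and a Hall-type coloring argument in the spirit of \citet{lovasz1970}.

\section{Landmark representations of trees}
\subsection{Preliminaries}
Let $X$ be a set of $N\ge4$ taxa. A \emph{split} is an unordered bipartition of $X$ whose two \emph{sides} each have at least two elements. We write $[A]$ for the split with side $A$, and we identify each split with the corresponding unit coordinate vector. Two bipartitions \emph{cross} if each side of one meets each side of the other.

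The \emph{edges} of a nonnegative vector $x$ indexed by splits are the splits in its support, and $x_e$ is the length of $e$. We write $x_F$ for the restriction of $x$ to a set $F$ of splits, and $\norm x$ for the Euclidean norm. The vector $x$ is a \emph{tree} if no two of its edges cross. BHV space $\T$ is the set of trees with the induced length metric $d$. It is a geodesic space \citep{billera2001}. As in \citet{zhou2026}, terminal branch lengths are fixed and play no role. The origin is the star tree, and $\Ball=\{x\in\T:\norm x\le1\}$.

A tree has at most $N-3$ edges, and is \emph{fully resolved} if it has exactly that many. In a fully resolved tree, every split that is not an edge crosses an edge. Moreover, each side of an edge is the disjoint union of two sets, each a singleton or a side of an edge. Fully resolved trees form an open dense subset of $\T$.

A finite nonempty set $L\subset\T$ is \emph{identifying} if $\phi_L$ is injective on $\T$. Let $\kappa(N)$ be the least size of an identifying set, and $\kappa_{\rm res}(N)$ the least size of one that consists of fully resolved trees. For $0<\gamma\le1$, let $\kappa_\gamma(N)$ be the least size of a set $L$ such that, for some finite $C_L$,
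\begin{equation}\label{eq:holder}d(x,x')\le C_L\norm{\phi_L(x)-\phi_L(x')}_\infty^\gamma,\qquad x,x'\in\Ball.\end{equation}
The letters $c$ and $C$ denote positive absolute constants.

\subsection{The distance to a landmark}\label{sec:dist}
For nonnegative vectors $x,y$, which need not be trees, define
\begin{equation}\label{eq:G}
G(x,y)=\frac12\inf\Big\{\sum_e\frac{x_e^2}{r_e}+\sum_fy_f^2s_f\Big\},\qquad h(x,y)=G(x,y)-\langle x,y\rangle .
\end{equation}
Here $e$ runs over the edges of $x$ and $f$ over those of $y$. The infimum is over positive $r_e,s_f$ with $r_e\le s_f$ whenever $e$ crosses $f$.

The function $G$ is nondecreasing in every coordinate. Taking reciprocals of the variables shows that it is symmetric, and rescaling them shows that it is positively homogeneous in each argument. An edge that crosses no edge of the other vector can be deleted without changing $G$. After these deletions the sublevel sets are compact, so the infimum is attained.

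\begin{lemma}\label{lem:formula}
For $x,y\in\T$, we have $d(x,y)^2=\norm x^2+\norm y^2+2h(x,y)$.
\end{lemma}

Setting the variables of all unshared edges to one recovers the bound $d(x,y)\le\sqrt2\norm{x-y}$ of \citet{amenta2007}. Also, if $\norm x=1$, then $h(x,y)=\lim_{t\to\infty}\{d(tx,y)-t\}$, so $h(x,\cdot)$ is $1$-Lipschitz on $\T$.

For a split $f$, put $\rho_x(f)=\sum_{e\text{ crosses }f}x_e^2$. Then $G(x,f)=\rho_x(f)^{1/2}$. If $x$ is a tree, at most one of $\rho_x(f)$ and $x_f$ is positive, and hence
\begin{equation}\label{eq:single}\rho_x(f)=\max\{h(x,f),0\}^2,\qquad x_f=\max\{-h(x,f),0\}.\end{equation}
A split crosses $[\{i,j\}]$ exactly when it separates $i$ from $j$. Thus $\rho_x[\{i,j\}]$ is the length of the path from $i$ to $j$ after all edge lengths have been squared. Path lengths determine a tree, so the star tree and the $\binom N2$ trees $[\{i,j\}]$ are identifying.

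For landmarks with many edges, our main tool describes the effect of one very long edge.

\begin{lemma}\label{lem:long}
Let $z,y$ be nonnegative vectors, $e$ a split with $z_e=0$, and $M,\beta>0$. Let $F$ be the set of edges of $y$ that cross $e$, and put $y'=y-y_F$. Let $E$ be the set of edges of $z$ that cross an edge in $F$ but no edge of $y'$. Suppose that
\begin{enumerate}[label=(\roman*),nosep]
\item every edge in $E$ crosses an edge in $F$ of length at least $\beta$;
\item every edge of $z$ that crosses an edge of $y'$ crosses an edge of $y'$ of length at least $\beta$;
\item $M\beta\ge\norm z\,\norm{y_F}$.
\end{enumerate}
Then
\[G(Me+z,y)=\norm{y_F}\,(M^2+\norm{z_E}^2)^{1/2}+G(z,y').\]
\end{lemma}

Conditions (i) and (ii) always hold when $\beta$ is the smallest edge length of $y$, so the formula applies for all large $M$. The edges in $E$ then enter $G$ only through the sum of their squared lengths. This loss of information drives our lower bounds for identification. With the long edge placed in the landmark, the same lemma gives exact measurements for an upper bound.

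\section{Theoretical properties}
All proofs are in the Supplement.

\subsection{Freely chosen landmarks}
\begin{theorem}\label{thm:free}
For all $N\ge4$,
\[cN\log N\le\kappa(N)\le CN\log^2N.\]
The upper bound holds with a set $L$ that consists of the star tree and trees with a single edge of length one, and that satisfies
\begin{equation}\label{eq:stable}d(x,x')\le20N\,\norm{\phi_L(x)-\phi_L(x')}_\infty^{1/2},\qquad x,x'\in\Ball.\end{equation}
\end{theorem}

For the upper bound, two one-edge landmarks that differ by moving one taxon reveal how far that taxon is from the subtree spanned by a prescribed set of taxa. We select these tests so that they distinguish any two partitions of the taxa, and we apply them to the partitions obtained by cutting two trees at a common depth.

The lower bound allows arbitrary landmarks. We construct two trees that differ by exchanging two triples of taxa. Long edges above the triples make each landmark act like just two sets of taxa, and a coloring argument then forces order $N$ landmarks for each of order $\log N$ set sizes. The two trees can be rescaled, so the bound also holds for identification in any neighborhood of the star tree.

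\subsection{Fully resolved landmarks}
Let $\alpha=0.2270\ldots$ be the solution in $(0,1/2)$ of
\[-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)=1-\alpha,\]
and put $\lambda=2^{1-\alpha}=1.7087\ldots$.

\begin{theorem}\label{thm:res}
For all $N\ge4$,
\[cN^{-3/2}\lambda^N\le\kappa_{\rm res}(N)\le CN^7\lambda^N.\]
Moreover, suppose that $L$ consists of fewer than $cN^{-3/2}\lambda^N$ fully resolved trees. Then there is a nonempty open cone of fully resolved trees, all containing two fixed edges $e,e'$, on which $\phi_L(x)$ depends on $(x_e,x_{e'})$ only through $x_e^2+x_{e'}^2$.
\end{theorem}

The constant comes from balancing two strategies. Polynomially many fully resolved landmarks determine the longest edge of a tree and the unrooted subtree on each side of it. The difficulty is to locate the point where the long edge attaches to such a subtree. Suppose that this point divides the taxa of the subtree into $A$ and $B$, with $|A|=aN$. A landmark can detect the point if one of its sides equals $A$, or if one of its sides agrees with $B$ outside $A$. Covering all cases takes about $\binom N{aN}$ landmarks with the first strategy and about $2^{(1-a)N}$ with the second. The two costs meet at $a=\alpha$.

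\subsection{The stability threshold}
\begin{theorem}\label{thm:holder}
For all $N\ge4$ and $1/2<\gamma\le1$,
\[\frac12\binom N{\lfloor N/2\rfloor}-1\le\kappa_\gamma(N)\le2^{N-1}-N.\]
Indeed, if $L$ satisfies \eqref{eq:holder} with $\gamma>1/2$, then all but at most $N-3$ splits occur as edges of landmarks.
\end{theorem}

The exponent in \eqref{eq:stable} is therefore optimal among designs of subexponential size, however large the constant is allowed to be. The upper bound uses the design of \citet{zhou2026} with all one-edge trees. That design is thus within a factor $O(\sqrt N)$ of optimal when a Lipschitz inverse is required.

\subsection{Consequences for generated tree distributions}
We use the notation of \eqref{eq:source}. Densities refer to Lebesgue measure on the orthants of fully resolved trees.

\begin{corollary}\label{cor:gen}
Let $P$ be a probability measure on $\Ball$, let $Q$ be a law on $\R^{|L|}$ with finite second moment, and let $D:\R^{|L|}\to\Ball$ be measurable.
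\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For the $O(N\log^2N)$ landmarks of Theorem~\ref{thm:free},
\[W_2(D_\#Q,P;d)\le20N\{e_Q(D)+\delta\}^{1/2}.\]
\item If $W_2(D_\#Q,P;d)\le C_L\{e_Q(D)+\delta\}^\gamma$ for all such $P,Q,D$ and some $\gamma\in(1/2,1]$, then $|L|\ge\frac12\binom N{\lfloor N/2\rfloor}-1$.
\item Suppose that $P$ has a positive density on $\Ball$ and that $L$ consists of fewer than $cN^{-3/2}\lambda^N$ fully resolved trees. If $e_Q(D)=\delta=0$, then $D_\#Q\ne P$.
\end{enumerate}
\end{corollary}

The landmarks in (a) do not depend on $P$ or on the sample size. Observations from a density are almost surely fully resolved, so (c) covers medoids, farthest-point selection and random subsampling. It does not conflict with the consistency theorem of \citet{zhou2026}, in which $N$ is fixed and the number of landmarks diverges.

\section{Discussion}
Landmarks that identify trees efficiently look very different from typical data: ours have at most one internal edge. With them, a flow of nearly the intrinsic dimension retains all information about the tree law.

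A factor of $\log N$ remains between the bounds of Theorem~\ref{thm:free}, and we do not know which is closer to the truth. Our near-linear design is random, and we have not given an efficient reconstruction algorithm for it. Finally, Theorem~\ref{thm:res} concerns exact identification. Small perturbations of the near-linear design are fully resolved and identify trees approximately. It would be useful to know the best approximation error attainable with polynomially many landmarks sampled from a standard tree model.

\clearpage
\begin{center}\large\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:free}: upper bound}
Fix a taxon $o$ and put $V=X\setminus\{o\}$. For a partition $\Pi$ of $V$, let $\Pi(i)$ be the block containing $i$. The following lemma, proved in Section~\ref{pf:tests}, supplies the tests.

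\begin{slemma}\label{lem:tests}
There is a set $\mathcal Q$ of at most $CN\log^2N$ pairs $(i,S)$, with $i\in V$ and $S\subseteq V\setminus\{i\}$, that has the following property. For any distinct partitions $\Pi,\Pi'$ of $V$, there is $(i,S)\in\mathcal Q$ such that $S$ meets exactly one of $\Pi(i)$ and $\Pi'(i)$.
\end{slemma}

Let $L$ consist of the star tree, the trees $[\{o,i\}]$ for $i\in V$, and the trees $[S\cup\{o\}]$ and $[S\cup\{o,i\}]$ for $(i,S)\in\mathcal Q$. If a set $T$ is not a side of a split, we omit $[T]$ from $L$ and put $x_{[T]}=\rho_x[T]=0$.

\paragraph{What a test measures.}
For a tree $x$, a nonempty set $T\subset X$ and $i\notin T$, we claim that
\begin{equation}\label{eq:marginal}
\sum_{A\ni i,\ A\cap T=\varnothing}x_{[A]}^2=x_{[T]}^2+\max\big\{\rho_x[T\cup\{i\}]-\rho_x[T],\,0\big\}.
\end{equation}
Put $R=X\setminus(T\cup\{i\})$. Both sides vanish if $R$ is empty, so assume it is not. Consider an edge $[A]$ with $i\in A$. It crosses $[T\cup\{i\}]$ but not $[T]$ exactly when $A\subsetneq R\cup\{i\}$. It crosses $[T]$ but not $[T\cup\{i\}]$ exactly when $A\subsetneq T\cup\{i\}$. A split of the first kind crosses every split of the second kind, so $x$ has edges of at most one kind. The maximum in \eqref{eq:marginal} is therefore the sum over the first kind. The only other term on the left has $A=R\cup\{i\}$ and equals $x_{[T]}^2$. This proves the claim.

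Call $A\subset V$ a clade of $x$ if $[A]$ is an edge. Any two clades are nested or disjoint. For distinct $i,j\in V$, let $u_x(i,j)$ be the sum of $x_{[A]}^2$ over the clades containing both. The clades containing $i$ form a chain, so for nonempty $S\subseteq V\setminus\{i\}$,
\begin{equation}\label{eq:maxu}
\max_{j\in S}u_x(i,j)=\rho_x[\{o,i\}]-\sum_{A\ni i,\ A\cap(S\cup\{o\})=\varnothing}x_{[A]}^2.
\end{equation}

For $\theta>0$, the relation ``$i=j$ or $u_x(i,j)\ge\theta$'' defines a partition $\Pi_x^\theta$ of $V$ whose blocks are singletons or clades. For every $A\subset V$ with $2\le|A|\le N-2$,
\begin{equation}\label{eq:invert}
x_{[A]}^2=\max\Big\{\min_{i,j\in A,\ i\ne j}u_x(i,j)-\max_{i\in A,\ j\in V\setminus A}u_x(i,j),\ 0\Big\}.
\end{equation}
Indeed, if $A$ is a clade, then the inner minimum is the sum over the clades containing $A$, and the inner maximum is the sum over those strictly containing $A$. Conversely, if the difference is positive, then $A$ is a block of some $\Pi_x^\theta$ and hence a clade.

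\paragraph{Stability.}
Let $x,x'\in\Ball$ and $\varepsilon=\norm{\phi_L(x)-\phi_L(x')}_\infty$. For a one-edge landmark $f$ we have $2h(x,f)=d(x,f)^2-d(x,0)^2-1$, so $|h(x,f)-h(x',f)|\le3\varepsilon$. Both values of $h$ lie in $[-1,1]$. By \eqref{eq:single}, each of $\rho_x(f)$ and $x_f^2$ changes by at most $6\varepsilon$ when $x$ is replaced by $x'$. Equations \eqref{eq:marginal} and \eqref{eq:maxu} give
\begin{equation}\label{eq:testerr}
\Big|\max_{j\in S}u_x(i,j)-\max_{j\in S}u_{x'}(i,j)\Big|\le24\varepsilon,\qquad(i,S)\in\mathcal Q,\ S\ne\varnothing.
\end{equation}

Suppose that $u_x(i_0,j_0)-u_{x'}(i_0,j_0)=g>0$ for some $i_0\ne j_0$. The functions $u_x$ and $u_{x'}$ together take fewer than $2N$ values. Hence two consecutive values $\theta'<\theta$ in $[u_{x'}(i_0,j_0),u_x(i_0,j_0)]$ satisfy $\theta-\theta'\ge g/(2N)$. The partitions $\Pi_x^\theta$ and $\Pi_{x'}^\theta$ differ. Lemma~\ref{lem:tests} gives a test for which one maximum in \eqref{eq:testerr} is at least $\theta$ and the other is less than $\theta$, hence at most $\theta'$. Thus $g\le48N\varepsilon$.

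By symmetry $|u_x-u_{x'}|\le48N\varepsilon$ everywhere, and \eqref{eq:invert} yields
\[(x_e-x_e')^2\le|x_e^2-x_e'^2|\le96N\varepsilon\]
for every split $e$. Fewer than $2N$ coordinates differ, so $d(x,x')^2\le2\norm{x-x'}^2\le384N^2\varepsilon$. This proves \eqref{eq:stable}.

Finally, suppose that arbitrary $x,x'\in\T$ have the same representation. Then $\norm x=\norm{x'}$ and $h(x,\cdot)=h(x',\cdot)$ on $L$. By homogeneity, $tx$ and $tx'$ have the same representation for every $t>0$. Taking $t$ small gives $x=x'$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:free}: lower bound}
A \emph{packing} is a family of pairwise disjoint subsets of $X$, each with at least two elements. We will color some of the taxa with colors $0,1,2$. A packing is \emph{saturated} if, for each $a\in\{1,2\}$, one of its members contains a taxon of color $a$ and a taxon of another color. The next lemma is proved in Section~\ref{pf:color}.

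\begin{slemma}\label{lem:color}
Let $X_0\subset X$ have six elements, and let $m$ packings be given. One can color at most $13m$ taxa, all outside $X_0$, so that each packing either is saturated or has all its taxa outside $X_0$ colored $0$.
\end{slemma}

We may assume that $N$ is large. Let $L$ have $k\le N\log N/6000$ elements. For each edge of a landmark, designate a side with at most $N/2$ taxa as its \emph{small side}. Within one landmark, small sides are nested or disjoint. For a set $F$ of edges of one landmark, the maximal small sides therefore form a packing. We denote its union by $U(F)$, and we call $F$ saturated if this packing is.

\paragraph{Choosing two triples.}
Draw disjoint triples $B_1,B_2\subset X$ uniformly at random, and put $X_0=B_1\cup B_2$. For each landmark, let $F_0$ be the set of all its edges, $F_1$ the set of those not crossing $[B_1]$, and $F_2$ the set of those crossing neither $[B_1]$ nor $[B_2]$. Call $F_0$ \emph{active} if $U(F_0)$ meets $X_0$, and call $F_1$ active if $U(F_1)$ meets $B_2$. If $F_0$ or $F_1$ is inactive, then it equals $F_2$.

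The set $F_1$ depends only on $B_1$. Summing over all landmarks, we obtain
\[\E\sum_{F\text{ active}}\frac1{|U(F)|}\le k\Big(\frac6N+\frac3{N-3}\Big)\le\frac{10k}N.\]
The probability that some side with at most $N^{1/4}$ taxa contains $B_1$ or $B_2$ is at most $2kN\cdot N^{-9/4}=o(1)$. Fix $B_1,B_2$ such that no such side exists and the sum is at most $20k/N$.

Let $m(s)$ be the number of active sets with $|U(F)|<s$. Summing over all powers of two gives $\sum_sm(s)/s\le40k/N$. At least $(\log N)/5$ powers of two lie in $[\log^2N,N^{1/4}]$, so one of them satisfies $m(s)\le s/30$. Fix this $s$.

\paragraph{Coloring the other taxa.}
Apply Lemma~\ref{lem:color} to these $m(s)$ packings, and give color $0$ to one further taxon outside $X_0$. At most $s/2$ taxa are now colored. Give each remaining taxon outside $X_0$ color $1$ or $2$, independently and uniformly. Let $A_1,A_2$ be the classes of colors $1,2$. With probability tending to one, both are nonempty and
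\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item every side of a landmark edge with at least $s$ taxa meets both $A_1$ and $A_2$;
\item every active set $F$ with $|U(F)|\ge s$ is saturated.
\end{enumerate}
Indeed, (i) fails with probability at most $4kN2^{-(s/2-6)}$. For (ii), at least $s/2-12$ randomly colored taxa lie in members $S$ of the packing with $|S\setminus X_0|\ge2$. If such a member contains $j$ of them, the indicator of $A_a$ is constant on $S\setminus X_0$ with probability at most $2^{-j/2}$. Members are disjoint, so (ii) fails with probability at most $4k2^{-(s/4-6)}$. Both bounds tend to zero because $s\ge\log^2N$. Fix a coloring with these properties.

\paragraph{Two trees with the same representation.}
Put
\begin{gather*}
z=[A_1\cup B_1]+[A_2\cup B_2],\qquad z'=[A_1\cup B_2]+[A_2\cup B_1],\\
x=M_1[B_1]+M_2[B_2]+z,\qquad x'=M_1[B_1]+M_2[B_2]+z'.
\end{gather*}
Some taxon has color $0$, so the four splits $[A_a\cup B_b]$ are distinct. Thus $x$ and $x'$ are distinct trees of equal norm.

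Fix a landmark $y$ and a small side $S$ of one of its edges. By (i), $X\setminus S$ meets both $A_1$ and $A_2$. Hence $[S]$ is none of the four splits, which shows that $\langle x,y\rangle=\langle x',y\rangle$. It also follows that $[S]$ crosses $[A_a\cup B_b]$ exactly when $S$ meets both sides of that split.

Suppose that $[S]\in F_2$. If $|S|\ge s$, then $[S]$ crosses all four splits by (i). Otherwise $S$ contains neither triple, so it lies inside one of them or is disjoint from both. In every case, $[S]$ crosses $[A_a\cup B_1]$ if and only if it crosses $[A_a\cup B_2]$. Consequently
\begin{equation}\label{eq:F2}G(z,y_{F_2})=G(z',y_{F_2}).\end{equation}

Let $\nu_i$ be the number of edges of $z$ that cross some edge in $F_i$, and define $\nu_i'$ likewise from $z'$. We claim that $\nu_i=\nu_i'$ for $i=0,1,2$. The preceding paragraph proves this if $i=2$ or $F_i$ is inactive. If $F_i$ is saturated, both numbers equal two. In the remaining case $U(F_i)$ is disjoint from $A_1\cup A_2$. An edge in $F_i$ then crosses $[A_1\cup B_b]$ if and only if it crosses $[A_2\cup B_b]$, and the claim follows again.

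Choose first $M_2$ and then $M_1$ large enough that Lemma~\ref{lem:long} can be applied twice for every landmark. This gives
\[G(x,y)=\norm{y_{F_0\setminus F_1}}(M_1^2+\chi M_2^2+\nu_0-\nu_1)^{1/2}+\norm{y_{F_1\setminus F_2}}(M_2^2+\nu_1-\nu_2)^{1/2}+G(z,y_{F_2}),\]
where $\chi=1$ if $[B_2]$ crosses an edge in $F_0$ but none in $F_1$, and $\chi=0$ otherwise. The same formula holds for $x'$ with $z'$ and $\nu_i'$. By \eqref{eq:F2} and the claim, $G(x,y)=G(x',y)$. Lemma~\ref{lem:formula} now gives $\phi_L(tx)=\phi_L(tx')$ for all $t>0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:res}: lower bound}
By decreasing $c$ we may assume that $N$ is large. Put $a=\lceil\alpha N\rceil$ and $b=\lfloor(N-a)/2\rfloor$. By Stirling's formula, $\binom Na$ and $\binom{N-a}b$ are both at least a constant times $N^{-1/2}\lambda^N$.

Draw a uniform partition $X=A\cup B\cup H$ with $|A|=a$ and $|B|=b$. For a fixed set $S$, the events $S=A$ and $S\setminus A=B$ have probabilities at most $1/\binom Na$ and $1/\binom{N-a}b$, respectively. The landmarks have fewer than $2N|L|$ sides in total. If $|L|<cN^{-3/2}\lambda^N$ with $c$ small, we can therefore fix a partition such that
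\begin{equation}\label{eq:avoid}S\ne A\quad\text{and}\quad S\setminus A\ne B\qquad\text{for every side $S$ of a landmark edge.}\end{equation}
In particular, none of $[A],[B],[H]$ is an edge of a landmark.

Fix a landmark $y$. Call a side of one of its edges \emph{mixed} if it lies in $A\cup B$ and meets both $A$ and $B$. An edge that does not cross $[H]$ has a side inside $H$ or inside $A\cup B$. If it also crosses $[A]$ or $[B]$, it must have a mixed side. By \eqref{eq:avoid}, no mixed side contains $B$, so every edge with a mixed side crosses $[B]$.

Let $F_H$ be the set of edges of $y$ that cross $[H]$, let $F_B$ be the set of those that cross $[B]$ but not $[H]$, and let $y^0$ be the rest of $y$. We have shown that $F_B$ consists of the edges with a mixed side, and that $[A]$ crosses no edge of $y^0$.

Let $K$ bound the ratio of the norm to the smallest edge length for every landmark. Consider the fully resolved trees $x=x_{[H]}[H]+x_{[B]}[B]+z$ for which $[A]$ is an edge of $z$ and
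\[x_{[B]}>K\norm z,\qquad x_{[H]}>K(x_{[B]}^2+\norm z^2)^{1/2}.\]
They form a nonempty open cone. On this cone, two applications of Lemma~\ref{lem:long} give
\[G(x,y)=\norm{y_{F_H}}(x_{[H]}^2+\norm{x_{E_H}}^2)^{1/2}+\norm{y_{F_B}}(x_{[B]}^2+\norm{x_{E_B}}^2)^{1/2}+G(z,y^0).\]
Here $E_H$ consists of the edges of $x$ other than $[H]$ that cross an edge in $F_H$ and no other edge of $y$. The set $E_B$ consists of the edges of $z$ that cross an edge in $F_B$ and no edge of $y^0$. The last term does not depend on $x_{[A]}$ or $x_{[B]}$.

Suppose first that $F_B$ is empty. Since $y$ is fully resolved, each of $[A]$ and $[B]$ crosses some edge of $y$, and every such edge is in $F_H$. Hence $[A],[B]\in E_H$, and the second term vanishes.

Suppose next that $F_B$ is nonempty, and take a minimal mixed side $S$. It is the disjoint union of two singletons or sides, neither of them mixed, so one of them is $S\cap A$. By \eqref{eq:avoid}, $S\cap A\ne A$, and therefore $[S]$ crosses $[A]$. Hence $[A]\in E_B$, and neither $[A]$ nor $[B]$ is in $E_H$.

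In both cases $G(x,y)$ depends on $(x_{[A]},x_{[B]})$ only through $x_{[A]}^2+x_{[B]}^2$. The same holds for $\norm x$ and $\langle x,y\rangle$, and so for $d(x,y)$. This proves the lower bound and the last assertion of the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:res}: upper bound}
\paragraph{The landmarks.}
Draw $\lceil8N\lambda^N\rceil$ independent uniform subsets of $X$. With probability at least $1-3^Ne^{-2N}>0$, they have the following property: whenever $Y'\subseteq Y\subseteq X$ and $|Y|\le(1-\alpha)N+2$, one of them intersects $Y$ in exactly $Y'$. Fix such a family, add all sets of size at most $\max\{2,\alpha N\}$, and discard the sets that are not sides of splits. The resulting family $\mathcal S$ has $O(N\lambda^N)$ members, since $\sum_{j\le\alpha N}\binom Nj\le\lambda^N$.

A linear order on $X$ defines a fully resolved topology, whose edges are given by the initial segments of sizes $2,\ldots,N-2$. For each $S\in\mathcal S$, consider the orders with $S$ as an initial segment. Keep one such order for each possible choice of the taxa in positions $1,2,|S|,|S|+1,N-1,N$. For each order kept, let $w$ be the sum of its edges other than $[S]$, and include the two landmarks
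\[y^-=M[S]+w,\qquad y^+=(M+1)[S]+w,\qquad M=24N^2.\]
Include also $2y$ for one of these landmarks $y$. The total number is $O(N^7\lambda^N)$.

We will use the following consequence of Lemma~\ref{lem:long}. Let $v$ be a nonnegative vector and $\beta>0$. Suppose that $\rho_v[S]\le4N\beta^2$, and that every edge of $w$ crosses an edge of $v$ that has length at least $\beta$ and does not cross $[S]$. Then
\begin{equation}\label{eq:slope}G(v,y^+)-G(v,y^-)=\rho_v[S]^{1/2}.\end{equation}
To see this, apply the lemma with $([S],w,v)$ in place of $(e,z,y)$. The set $E$ is empty, and $\norm w\rho_v[S]^{1/2}\le2N\beta\le M\beta$.

Now let $x,x'$ have the same representation. The identity $2d(x,y)^2-d(x,2y)^2=\norm x^2-2\norm y^2$ shows that $\norm x=\norm{x'}$. Hence $h(x,\cdot)=h(x',\cdot)$ on $L$. By homogeneity we may assume that both norms equal one.

\paragraph{Step 1: the splits from $\mathcal S$ have equal lengths.}
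If $[S]$ is an edge of $x$, it crosses no edge of $x$, so $h(x,y^+)-h(x,y^-)=-x_{[S]}$. Otherwise this difference is nonnegative, because $G$ is monotone. Therefore $x_{[S]}=x'_{[S]}$ for every $S\in\mathcal S$.

\paragraph{Step 2: the trees share a long edge.}
Since $h(x,\cdot)$ is $1$-Lipschitz, $|h(x,y^-)-Mh(x,[S])|\le\norm w\le\sqrt N$, and likewise for $x'$. By \eqref{eq:single}, $|\rho_x[S]-\rho_{x'}[S]|\le4\sqrt N/M$. Combining this with \eqref{eq:invert} and
\[2u_x(i,j)=\rho_x[\{o,i\}]+\rho_x[\{o,j\}]-\rho_x[\{i,j\}],\]
we get $|x_e^2-x_e'^2|\le12\sqrt N/M\le1/(2N)$ for every split $e$. A longest edge $e_0$ of $x$ therefore satisfies $x_{e_0}^2\ge1/N$ and $x_{e_0}'^2\ge1/(2N)$.

Let $W,H$ be the sides of $e_0$. Every other edge of either tree has exactly one side that is a proper subset of $W$ or of $H$. For a nonempty proper subset $A$ of $W$ or $H$, write $\bar A$ for its complement within that side. As before, $x_{[A]}=0$ if $A$ is a singleton.

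\paragraph{Step 3: the unrooted subtrees agree.}
Suppose that $|W|\ge3$, and let $S=\{i,j\}\subset W$. Use an order whose taxa in positions $3$ and $N-1$ are in $H$ and whose last taxon is in $W$. Every edge of $w$ crosses $e_0$, and $[S]$ does not. Thus \eqref{eq:slope} applies to both trees with $\beta^2=1/(2N)$. Together with Step 1, it gives $\rho_x[\{i,j\}]=\rho_{x'}[\{i,j\}]$.

Give each bipartition $\{A,\bar A\}$ of $W$ the weight $x_{[A]}^2+x_{[\bar A]}^2$. The bipartitions of positive weight do not cross, and $\rho_x[\{i,j\}]$ is the total weight of those that separate $i$ from $j$. By the theorem of \citet{buneman1971}, a positively weighted family of pairwise noncrossing bipartitions is determined by these totals. Hence
\begin{equation}\label{eq:sum}x_{[A]}^2+x_{[\bar A]}^2=x_{[A]}'^2+x_{[\bar A]}'^2.\end{equation}
This is trivial if $|W|=2$, and it holds in the same way within $H$. Summing over both sides and comparing norms gives $x_{e_0}=x'_{e_0}$.

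\paragraph{Step 4: the attachment points agree.}
Suppose that $x\ne x'$. Let $\mathcal A$ be the family of proper subsets $A$ of $W$ or $H$ for which $c_A=x_{[A]}^2-x_{[A]}'^2$ is positive. By \eqref{eq:sum}, $\mathcal A$ is nonempty, and we may assume that it has a member in $W$. For $A\in\mathcal A$, the split $[A]$ is an edge of $x$ and $[\bar A]$ is an edge of $x'$.

Choose $K\subsetneq W$ to maximize $x_{[K]}^2+x_{[K]}'^2$. Then $K\subseteq A_0$ or $K\subseteq\bar A_0$ for some $A_0\in\mathcal A$ in $W$. Indeed, if $x_{[K]}\ne x'_{[K]}$, then $K$ or $\bar K$ belongs to $\mathcal A$. Otherwise $[K]$ is an edge of both trees and any $A_0$ will do, because if $K$ met both $A_0$ and $\bar A_0$, it would contain both. After exchanging $x$ and $x'$ if necessary, we may assume that $K\subseteq\bar A_0$.

The members of $\mathcal A$ within one side of $e_0$ form a chain. For suppose that two of them, $A$ and $A'$, were disjoint. Then $\bar A$ and $\bar A'$ would cover that side and could not be nested, so they would be disjoint. This would give $A'=\bar A$, contrary to \eqref{eq:sum}.

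Choose distinct $q,q'$ in the smallest member of $\mathcal A$ in $W$, and distinct $j,j'\in K$. Choose distinct $p,p'$ in the smallest member of $\mathcal A$ in $H$, or anywhere in $H$ if there is no such member. By Step 1, $|A_0|>\alpha N$. So $Y=(X\setminus A_0)\cup\{q,q'\}$ has at most $(1-\alpha)N+2$ elements, and there is $S\in\mathcal S$ with $S\cap Y=\bar A_0\cup\{q\}$. Note that $K\subset S\subset W$. Take the landmarks $y^\pm$ from an order of the form
\[\underbrace{q,\ j,\ \ldots,\ j'}_{S},\ p,\ \ldots,\ p',\ q'.\]

For $\theta$ in the box $\prod_{A\in\mathcal A}[0,c_A]$, let $v(\theta)$ be obtained from $x'$ by transferring squared length $\theta_A$ from $[\bar A]$ to $[A]$, for each $A\in\mathcal A$. This is a nonnegative unit vector, though not necessarily a tree. It equals $x'$ at the lowest corner of the box and $x$ at the highest.

We claim that an edge of $y^\pm$ that crosses $[\bar A]$, with $A\in\mathcal A$, also crosses $[A]$. Let $I$ be the corresponding initial segment. It meets $\bar A$, contains $q$, and omits $p'$ and $q'$. If $A\subset W$, then $q\in I\cap A$, $q'\in A\setminus I$ and $p'\notin I\cup A$. If $A\subset H$, then $I$ meets $H$, so $p\in I\cap A$, $p'\in A\setminus I$ and $q'\notin I\cup A$. This proves the claim.

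Eliminating the variables $r_e$ from \eqref{eq:G} gives
\[2G(v,y)=\inf_s\Big\{\sum_e\frac{v_e^2}{\min\{s_f:f\text{ crosses }e\}}+\sum_fy_f^2s_f\Big\},\qquad\min\varnothing=\infty.\]
By the claim, $G(v(\theta),y^\pm)$ is nondecreasing in each $\theta_A$. Every edge of $y^\pm$ separates $q$ from $q'$, and no $[A]$ or $[\bar A]$ with $A\in\mathcal A$ does. Thus $\langle x,y^\pm\rangle=\langle x',y^\pm\rangle$, and so $G(x,y^\pm)=G(x',y^\pm)$. It follows that $G(v(\theta),y^+)$ and $G(v(\theta),y^-)$ are both constant on the box.

Each edge of $w$ crosses $[K]$ if its initial segment is shorter than $S$, and crosses $e_0$ if it is longer. Neither $[K]$ nor $e_0$ crosses $[S]$. Every edge of $v(\theta)$ that crosses $[S]$ has a side properly inside $W$. At the center of the box, the choice of $K$ therefore gives
\[\rho_v[S]\le2Nv_{[K]}^2,\qquad\rho_v[S]\le1\le Nv_{e_0}^2.\]
Hence \eqref{eq:slope} holds in a neighborhood of the center, with $\beta=\min\{v_{[K]},v_{e_0}\}>0$. It shows that $\rho_{v(\theta)}[S]$ is constant there. But $[S]$ crosses $[A_0]$ and does not cross $[\bar A_0]$, so the derivative of $\rho_{v(\theta)}[S]$ in $\theta_{A_0}$ equals one. This contradiction proves that $x=x'$.\hfill$\square$

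\subsection{Proof of Theorem~\ref{thm:holder}}
For the upper bound, take the star tree and all $2^{N-1}-N-1$ trees with one edge of length one. Let $x,x'\in\Ball$ and $\varepsilon=\norm{\phi_L(x)-\phi_L(x')}_\infty$. As before, $|h(x,f)-h(x',f)|\le3\varepsilon$ for every split $f$. By \eqref{eq:single}, $|x_f-x_f'|\le3\varepsilon$, and so $d(x,x')\le6\sqrt N\varepsilon$. Since $\varepsilon\le2$, this gives \eqref{eq:holder} for every $\gamma\le1$.

For the lower bound, suppose that two crossing splits $e,e'$ occur in no landmark. There is a partition of $X$ into nonempty sets $X_1,\ldots,X_4$ with $e=[X_1\cup X_2]$ and $e'=[X_1\cup X_3]$. Put
\[e''=[X_1\cup X_4],\qquad x^0=\frac13\sum_{i:\,|X_i|\ge2}[X_i].\]
A split that crosses no edge of $x^0$ is one of $e,e',e''$ or has a side inside some $X_i$. Hence an edge of a landmark $y$ that crosses $e$ or $e'$ either equals $e''$ or crosses an edge of $x^0$.

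Take a minimizer for $G(x^0,y)$, after deleting the edges that cross nothing. Let $s_0>0$ be a lower bound for its variables $s_f$. If $y_{e''}>0$, extend it by $r_e=s_{e''}=t/y_{e''}$, and otherwise extend it by $r_e=s_0$. For small $t>0$ the extension is feasible for $(x^0+te,y)$. This gives the second inequality in
\[0\le G(x^0+te,y)-G(x^0,y)-ty_{e''}\le t^2/(2s_0).\]
The first holds because the terms of $e$ and $e''$ in \eqref{eq:G} sum to at least $2ty_{e''}$, and the others to at least $2G(x^0,y)$. The same bounds hold for $e'$.

By Lemma~\ref{lem:formula}, $d(x^0+te,y)^2-d(x^0+te',y)^2=O(t^2)$ as $t\downarrow0$. If $y\ne x^0$, the two distances stay away from zero, and if $y=x^0$, they are equal. Therefore
\[\norm{\phi_L(x^0+te)-\phi_L(x^0+te')}_\infty=O(t^2),\qquad d(x^0+te,x^0+te')\ge t.\]
Both trees lie in $\Ball$ for small $t$, so \eqref{eq:holder} fails for every $\gamma>1/2$.

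Thus, if \eqref{eq:holder} holds with $\gamma>1/2$, the splits missing from the landmarks are pairwise noncrossing, and there are at most $N-3$ of them. All splits are then covered by $|L|+1$ noncrossing families. Within one such family, distinct sides of size $\lfloor N/2\rfloor$ are disjoint, so there are at most two. Hence $2(|L|+1)\ge\binom N{\lfloor N/2\rfloor}$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gen}}
For (a), we use the coupling from \citet{zhou2026}. Gluing an optimal coupling of $Q$ and $(\phi_L)_\#P$ to the conditional law of $Y$ given $\phi_L(Y)$ produces $Z\sim Q$ and $Y\sim P$ with $\E\norm{Z-\phi_L(Y)}_\infty^2=\delta^2$. By \eqref{eq:stable},
\[\E d(D(Z),Y)^2\le400N^2\,\E\norm{\phi_L(D(Z))-\phi_L(Y)}_\infty\le400N^2\{e_Q(D)+\delta\}.\]

For (b), let $P$ be the point mass at $x$, let $Q$ be the point mass at $\phi_L(x')$, and let $D\equiv x'$. The assumed bound becomes \eqref{eq:holder}, and Theorem~\ref{thm:holder} applies.

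For (c), suppose that $e_Q(D)=0$ and $D_\#Q=P$. Then $Y=D(Z)$ has law $P$ and satisfies $\phi_L(Y)=Z$ almost surely. So the measurable set $\{x:D(\phi_L(x))=x\}$ has probability one, and $\phi_L$ is injective on it. Within the cone of Theorem~\ref{thm:res}, this set has at most one point on each arc along which $x_e^2+x_{e'}^2$ and all other coordinates are fixed. By Fubini's theorem in polar coordinates, its intersection with the cone is Lebesgue null. The cone then has probability zero, which contradicts the positivity of the density.\hfill$\square$

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:formula}}
The squared distance is the least energy $\int_0^1\norm{\dot\omega(t)}^2dt$ of a path $\omega$ in $\T$ from $x$ to $y$. Let $(r,s)$ be feasible in \eqref{eq:G}. Interpolate the shared edges linearly. Shrink each other edge $e$ of $x$ linearly, so that it vanishes at time $t_e=r_e/(1+r_e)$. Grow each other edge $f$ of $y$ linearly from time $t_f=s_f/(1+s_f)$. The constraints keep this path in $\T$, and its energy is
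\begin{equation}\label{eq:energy}
\sum_{e\text{ shared}}(x_e-y_e)^2+\sum_{e\text{ only in }x}x_e^2(1+1/r_e)+\sum_{f\text{ only in }y}y_f^2(1+s_f).
\end{equation}
Shared edges cross nothing, so the infimum of \eqref{eq:energy} is $\norm x^2+\norm y^2+2h(x,y)$.

Conversely, take a geodesic of constant speed. For unshared edges $e$ of $x$ and $f$ of $y$, let $t_e$ be the first zero of coordinate $e$ and $t_f$ the last zero of coordinate $f$. If $e$ crosses $f$, then $0<t_e\le t_f<1$, since the two coordinates are never positive together. The values $r_e=t_e/(1-t_e)$ and $s_f=t_f/(1-t_f)$ therefore satisfy the constraints. The limiting values $r_e=\infty$ and $s_f=0$ occur only for edges that cross nothing. By the Cauchy--Schwarz inequality in each coordinate, the energy of the geodesic is at least \eqref{eq:energy}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:long}}
The case $F=\varnothing$ is immediate. Otherwise put $m=(M^2+\norm{z_E}^2)^{1/2}$ and $\tau=m/\norm{y_F}$. By (iii), $\tau\ge\norm z/\beta$.

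For the upper bound, take a minimizer for $G(z,y')$, after deleting the edges that cross nothing in this pair. Replacing every variable by its minimum with $t$ preserves feasibility. The derivative of the resulting sum with respect to $t$ is
\[\sum_{f:\,s_f>t}y_f^2-t^{-2}\sum_{g:\,r_g>t}z_g^2.\]
If the second sum is nonempty, then the first is at least $\beta^2$ by (ii). The derivative is therefore nonnegative for $t\ge\tau$, and we may assume that all variables are at most $\tau$. Assign the value $\tau$ to $e$ and to the edges in $E$ and $F$. The combined assignment is feasible for $(Me+z,y)$, and its value is $m\norm{y_F}+G(z,y')$.

For the lower bound, take any feasible assignment. For each $g\in E$, use (i) to choose an edge $f(g)\in F$ that crosses $g$ and has length at least $\beta$. Since $\norm{z_E}^2/\tau^2\le\beta^2$, we can reserve a portion $z_g^2/\tau^2$ of $y_{f(g)}^2$ for every $g\in E$ simultaneously. The unreserved part of $\norm{y_F}^2$ is $M^2/\tau^2$. Using $s_{f(g)}\ge r_g$ on the reserved portions and $s_f\ge r_e$ on the rest, we get
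\[\sum_{f\in F}y_f^2s_f\ge\tau^{-2}\Big(M^2r_e+\sum_{g\in E}z_g^2r_g\Big).\]
Since $1/r+r/\tau^2\ge2/\tau$, the terms belonging to $e$, $E$ and $F$ sum to at least $2m^2/\tau=2m\norm{y_F}$. The remaining terms sum to at least $2G(z,y')$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tests}}\label{pf:tests}
Put $n=|V|$. For bounded $n$ we can use all pairs $(i,\{j\})$, so assume that $n$ is large. Let $J=\lceil4\log_2n\rceil$ and $t=\lceil C_1\log n\rceil$, where $C_1$ is a large constant. We use $2nJt$ tests of two kinds.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $i\in V$ and $1\le j\le J$, draw $t$ independent sets $S$, each containing every element of $V\setminus\{i\}$ independently with probability $2^{-j}$.
\item Draw $t$ independent labelings of $V$ by independent uniform strings of $J$ bits. For each labeling, each $i\in V$ and each $1\le j\le J$, let $S$ consist of the elements whose string first differs from that of $i$ in bit $j$.
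\end{enumerate}
Given $\Pi\ne\Pi'$, put $I_i=\Pi(i)\cap\Pi'(i)$ and $\Delta_i=\Pi(i)\triangle\Pi'(i)$. Call a test $(i,S)$ successful if $S\cap I_i=\varnothing$ and $|S\cap\Delta_i|=1$. It is enough to find a successful test. The nonempty set $V'=\{i:\Delta_i\ne\varnothing\}$ is a union of blocks of each partition.

\paragraph{Case 1: $|\Delta_i|>|I_i|$ for every $i\in V'$.}
For $i\in V'$, put $w=|I_i\cup\Delta_i|$ and choose $j$ with $2w\le2^j<4w$. A test of kind (a) with these $i,j$ succeeds with probability at least $|\Delta_i|2^{-j}(1-w2^{-j})\ge1/16$. There are at most $n^{3m}$ choices of a set $V'$ of size $m$ and two partitions of it. So the probability that some pair in this case has no successful test is at most $\sum_{m\ge1}n^{3m}e^{-tm/16}=o(1)$.

\paragraph{Case 2: $|I_i|\ge|\Delta_i|\ge1$ for some $i$.}
We first show that the following holds with probability $1-o(1)$. For all disjoint $I,\Delta\subset V$ of equal size $m\ge1$, some labeling has a prefix carried by exactly one element of $\Delta$ and by at least one element of $I$.

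Fix $I,\Delta$ and one labeling, and consider prefixes of length $j$, where $8m\le2^j<16m$. Reveal the prefixes in $\Delta$ one at a time. Each repeats an earlier one with conditional probability at most $1/8$. By Hoeffding's inequality, there are at most $m/4$ repeats with probability at least $1-e^{-m/32}$. In that event at least $m/2$ prefixes occur exactly once in $\Delta$, and each element of $I$ independently receives one of them with probability at least $1/32$. The labeling therefore works with probability at least $(1-e^{-m/32})^2\ge1-e^{-cm}$. The union bound $\sum_{m\ge1}n^{2m}e^{-ctm}=o(1)$ proves the assertion. In addition, all labelings are injective except with probability at most $t/n^2=o(1)$.

Apply the assertion to $\Delta_i$ and a subset of $I_i$ of the same size, and let $b$ be the resulting element of $\Delta_i$. In that labeling, choose $i'\in I_i$ whose string has the longest common prefix with that of $b$, say of length $l$. Then $j\le l<J$. The test of kind (b) for $i'$ and bit $l+1$ consists of the elements that share their first $l+1$ bits with $b$. It contains $b$, no other element of $\Delta_i$, and no element of $I_i$. Since $I_{i'}=I_i$ and $\Delta_{i'}=\Delta_i$, this test is successful.\hfill$\square$

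\subsection{Proof of Lemma~\ref{lem:color}}\label{pf:color}
Let $U_1,\ldots,U_m$ be the unions of the packings. Choose $O\subseteq X\setminus X_0$ to maximize
\[9\,\big|\{j:U_j\subseteq X_0\cup O\}\big|-|O|,\]
and give its elements color $0$. Comparison with the empty set shows that $|O|\le9m$. It remains to saturate the packings with $U_j\not\subseteq X_0\cup O$. By maximality, any $p$ of them cover at least $9p$ taxa outside $X_0\cup O$. Hall's theorem lets us assign to each of them nine such taxa from its union, with no taxon assigned twice.

Members of a packing are disjoint, so at most six of the nine taxa lie in a member whose other elements all belong to $X_0$. For three of the other taxa $v$, choose a partner $\pi(v)\notin X_0\cup\{v\}$ in the same member. Two of these three have both partners in $O$ or both partners outside $O$. In the first case, give the two taxa colors $1$ and $2$, which saturates the packing. In the second case, draw the two arcs $v\to\pi(v)$ and say that the packing owns them.

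Every taxon has at most one outgoing arc, so the directed cycles are disjoint. Each cycle has at least two arcs, and each packing owns at most two. By Hall's theorem again, we can delete one arc from each cycle so that no packing loses both of its arcs. The remaining arcs form a forest directed toward its roots. Taxa that already have color $1$ or $2$ have no outgoing arc, so they can occur in this forest only as roots. We can therefore color the forest with $1$ and $2$, respecting the existing colors, so that the two ends of every arc differ. This saturates all remaining packings. At most four taxa per packing have received color $1$ or $2$, so at most $13m$ taxa are colored in total.\hfill$\square$

\end{document}
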